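# An Elementary Proof of the Efficiency of Maximum Likelihood Estimation of Short-term and Long-term Hazard Ratios

Claude

*Autonomous unpublished manuscript*

*Abstract:* Diao, Zeng and Yang (2012) studied nonparametric maximum likelihood estimation in the short-term and long-term hazard ratio model with time-dependent covariates. Their main theorem asserts that the estimator is asymptotically Gaussian and efficient. Existing proofs of such results rely on Donsker classes with infinite-dimensional index, a Banach-space theorem for estimating equations, and the inversion of an information operator. We give a complete proof whose only probabilistic tools are those used for the Cox model, namely the strong law and the martingale central limit theorem. Consistency follows from an exact decomposition of the log-likelihood. Normality and efficiency follow from a Taylor expansion of the likelihood equations, written as a two-point boundary value problem of fixed dimension. Bounded variation of the covariates is not needed. We also show that the published linear independence condition is insufficient if read literally, and we replace it by a necessary condition.

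## 1. Introduction

Large-sample theory for the model of Cox (1972) requires little more than a law of large numbers, the martingale central limit theorem and a Taylor expansion (Andersen and Gill, 1982). The reason is that the baseline hazard can be eliminated from the likelihood. Explicit elimination is no longer possible in the model of Yang and Prentice (2005), where the hazard ratio moves from a short-term value to a long-term value and survival curves may cross.

Diao, Zeng and Yang (2012), hereafter DZY, extended that model to time-dependent covariates and studied its nonparametric maximum likelihood estimator (NPMLE). Their proof follows the scheme of Murphy (1994, 1995), which was developed further by Kosorok, Lee and Fine (2004) and Zeng and Lin (2007, 2010). For consistency, one bounds the estimated cumulative hazard and then passes to the limit in a ratio of jump sizes. For normality, one verifies the hypotheses of Theorem 3.3.1 of van der Vaart and Wellner (1996). These require Donsker properties, Fréchet differentiability, and continuous invertibility of an operator on functions of bounded variation.

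Several authors have noticed additional structure in models of this kind. Slud and Vonta (2004) and Yin and Zeng (2006) computed the NPMLE in transformation models by reducing its likelihood equations to a fixed number of unknowns. The former also proved consistency in the two-sample case. Chen (2009) wrote these equations in a weighted Breslow form. At the population level, efficient scores have been described by Sturm–Liouville or related equations (Bickel and Ritov, 1997; Slud and Vonta, 2005; Dabrowska, 2006). Dabrowska treats hazards of the form considered here, with time-independent covariates, but analyzes different estimators by means of U-processes and Fredholm equations.

In this paper we use that structure to prove the limit theorem for the NPMLE itself. After one auxiliary process is adjoined, the estimator solves a boundary value problem in $\mathbb R^{4p+2}$, where $p$ is the number of covariates. The true parameter solves the same problem up to a martingale. To compare the two, it suffices to invert a square matrix.

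Section 2 records two identities for the likelihood. Section 3 states the conditions and theorems, and Section 4 compares the argument with earlier ones. The Appendix contains the proofs, which use no result of DZY.

## 2. Models and Inference

Let $T$ be a failure time, $C$ a censoring time, and $\overline X=\{X(t):0\le t\le\tau\}$ a path of external covariates in $\mathbb R^p$. We observe $n$ independent copies of $O=(Y,\Delta,\overline X)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Write $P_n$ for the sample average and $P$ for expectation over a new observation. Put $R(t)=I(Y\ge t)$ and $N(t)=\Delta I(Y\le t)$.

The parameters are $\theta=(\beta,\gamma)\in\mathcal B_0\subset\mathbb R^{2p}$ and a baseline cumulative hazard $\Lambda$. We combine them into the path $\eta(t)=(\theta,\Lambda(t))$ in $\mathbb R^{2p+1}$. Given $\overline X$, the cumulative hazard of $T$ is
$$
\int_0^t r(X(v),\eta(v))\,d\Lambda(v),\qquad\text{where}\quad
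\frac1{r(x,\theta,u)}=e^{-u}e^{-\beta^Tx}+(1-e^{-u})e^{-\gamma^Tx}. \tag{1}
$$
Thus $e^\beta$ and $e^\gamma$ are the short-term and long-term hazard ratios. With $\nabla$ denoting differentiation in $\eta=(\theta,u)$, define
$$
Z(x,\eta)=\nabla\log r(x,\eta),\qquad s_n(t,\eta)=P_n[R(t)\,r(X(t),\eta)].
$$
Note that $r(0,\eta)=1$ and $Z(0,\eta)=0$. We split vectors in $\mathbb R^{2p+1}$ as $q=(q_\theta,q_u)$ and write $\mathbf e=(0,\dots,0,1)^T$.

As in DZY, an NPMLE $\hat\eta=(\hat\theta,\hat\Lambda)$ is any maximizer of
$$
n^{-1}\log L_n=P_n\big[\Delta\log\{r(X(Y),\eta(Y))\,\Lambda\{Y\}\}\big]-\int_0^\tau s_n(t,\eta(t))\,d\Lambda(t) \tag{2}
$$
over $\theta\in\mathcal B_0$ and right-continuous step functions $\Lambda$ with jumps $\Lambda\{Y_i\}$ at the observed failure times. Under the conditions of Section 3, these times are almost surely distinct and lie in $(0,\tau)$.

For the first identity, rescale the jumps by $w(t)=n\,s_n(t,\eta(t))\Lambda\{t\}$, and let $\psi(w)=w-1-\log w\ge0$. The integral in (2) is $P_n[\Delta w(Y)]$. Hence, apart from the constant $-(1+\log n)P_n\Delta$, the criterion (2) equals
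$$
Q_n(\eta)=P_n\Big[\Delta\log\frac{r(X(Y),\eta(Y))}{s_n(Y,\eta(Y))}\Big]-P_n\big[\Delta\,\psi(w(Y))\big]. \tag{3}
$$
This is a log partial likelihood minus a penalty. For the Cox model it is the profiling calculation of Johansen (1983).

For the second identity, define the auxiliary process
$$
\hat q(t)=P_n\big[\Delta I(Y\ge t)Z(X(Y),\hat\eta(Y))\big]-\int_{[t,\tau]}\nabla s_n(v,\hat\eta(v))\,d\hat\Lambda(v). \tag{4}
$$
At the NPMLE, the derivative of (2) in $\theta$ is $\hat q_\theta(0)$. Its derivative in the jump at a failure time $t$ is $1/(n\hat\Lambda\{t\})-s_n(t,\hat\eta(t))+\hat q_u(t)$. So if $\hat\theta$ is interior to $\mathcal B_0$, then
$$
\hat\Lambda\{t\}=\frac{1}{n\{s_n(t,\hat\eta(t))-\hat q_u(t)\}},\qquad \hat\Lambda(0)=0,\quad \hat q_\theta(0)=0,\quad \hat q(\tau)=0. \tag{5}
$$

## 3. Asymptotic Properties

Let $\eta_0(t)=(\theta_0,\Lambda_0(t))$ be the true path. "Almost every $t$" refers to the measure $d\Lambda_0$ on $[0,\tau]$. We assume the following.

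- **(C1)** The paths of $X$ are right-continuous, have left limits, and are bounded by a constant. For almost every $t$, the support of $X(t)$ contains $0$.
- **(C2)** $T$ and $C$ are independent given $\overline X$.
- **(C3)** For some $\delta_0>0$, $P(C\ge\tau\mid\overline X)=P(C=\tau\mid\overline X)\ge\delta_0$ almost surely.
- **(C4)** $\mathcal B_0$ is compact, and $\theta_0$ is an interior point.
- **(C5)** $\Lambda_0$ is strictly increasing and continuously differentiable on $[0,\tau]$, with $\Lambda_0(0)=0$.
- **(C6)** When $\Lambda_0$ is *known*, $\theta_0$ is identifiable and has nonsingular information. That is:
  - (a) if $\theta\in\mathcal B_0$ and $r(X(t),\theta,\Lambda_0(t))=r(X(t),\eta_0(t))$ almost surely for almost every $t$, then $\theta=\theta_0$;
  - (b) if $a^TZ_\theta(X(t),\eta_0(t))=0$ almost surely for almost every $t$, then $a=0$.

Conditions (C1)–(C5) are those of DZY, without their bounds on the variation and derivatives of $X$ and without their linear independence clause. We have made explicit two requirements that their proof uses tacitly: the bound on $X$ is nonrandom, and $\theta_0$ is interior.

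Condition (C6) replaces the linear independence clause. DZY apply that clause at time zero, inferring $c=0$ whenever $c^TX(0)$ is almost surely constant (their Appendices A.1 and A.3). In that form it implies (C6).

**Lemma 1.** *Assume (C1) and (C5). If $c^TX(0)=0$ almost surely only for $c=0$, then (C6) holds.*

The proof is in Appendix A.1.

*Remark 1.* As printed, the clause in DZY excludes only those $c\ne0$ for which $c^TX(t)$ is nonrandom at *all* $t$. This suffices for time-independent covariates, by Lemma 1, but not in general. Take $p=1$, $\Lambda_0(t)=t$, $C=\tau=2$ and
$$
X(t)=U\,I(t\ge1)\log(e^t-1),\qquad P(U=0)=P(U=1)=1/2 .
$$
All the printed conditions hold. Yet (1) gives $r(X(t),\theta,t)\equiv1$ for both $\theta=(0,0)$ and $\theta=(-1,1)$, so no estimator is consistent at both points. More generally, if (C6a) fails, two parameter values give the same law. If (C6b) fails, there is no finite efficiency bound. Thus (C6) is necessary for the theory, and we show that it is sufficient.

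By (1), (C1) and (C4), there is a constant $K$ such that $K^{-1}\le r\le K$ for all $u\ge0$. At a failure time, $(nK)^{-1}\le s_n\le K$. For fixed $n$, the first term of (3) is therefore bounded, while the penalty tends to infinity if any jump tends to $0$ or $\infty$. By continuity, an NPMLE exists and its jumps are finite and positive.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the supremum norm on $[0,\tau]$, and $|h|_V$ is $|h(0)|$ plus the total variation of $h$.

**Theorem 1.** *Under (C1)–(C6), $|\hat\theta-\theta_0|+\|\hat\Lambda-\Lambda_0\|\to0$ almost surely.*

*Remark 2.* Asymptotically, each of the two terms of (3) is maximized at the truth. The NPMLE must therefore nearly maximize both. The penalty then forces $\hat w\approx1$, and the partial likelihood identifies the limit. Appendix A.2 gives the details.

**Theorem 2.** *Let $\mathcal H$ consist of the triples $(h_1,h_2,h_3)$ with $h_1,h_2$ in the unit ball of $\mathbb R^p$ and $|h_3|_V\le1$. Under (C1)–(C6), the process*
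$$
\sqrt n\Big\{h_1^T(\hat\beta-\beta_0)+h_2^T(\hat\gamma-\gamma_0)+\int_0^\tau h_3\,d(\hat\Lambda-\Lambda_0)\Big\}
$$
*converges weakly in $l^\infty(\mathcal H)$ to a tight, centered Gaussian process. Moreover, $\hat\theta$ is asymptotically linear with the efficient influence function, and so attains the semiparametric efficiency bound.*

*Remark 3.* The proof, in Appendix A.3, linearizes (4) and (5) around $(\eta_0,0)$. A single integration by parts, (A.11), shows that the linearized problem is uniquely solvable and also identifies the efficient influence function.

## 4. Discussion

The two identities of Section 2 remove the laborious parts of the usual proof.

The decomposition (3) makes a preliminary bound on $\hat\Lambda(\tau)$ unnecessary. It also keeps the likelihood equations out of the consistency proof. This matters because the denominator in (5) is a difference, and it is not evidently bounded away from zero until consistency is known.

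Treating $\hat q$ as a second unknown makes the likelihood equations local in time: the increment of $(\hat\eta,\hat q)$ at $t$ is a smooth function of its value at $t$. Ordinary Taylor expansion then replaces Fréchet differentiation, and martingales replace Donsker classes. The Fredholm alternative reduces to the fact that an injective square matrix is invertible. In the language of optimal control, $\hat q$ is the costate, and (A.11) and (A.12) are the classical Green identities for a linear Hamiltonian system.

The argument uses that $r$ is smooth, is bounded above and below, and depends on $\Lambda$ only through its current value. It does not cover the random-effects models included in the general theory of Zeng and Lin (2010).

## APPENDIX

We begin with notation and the two limit theorems that we use. Convergence is understood in outer probability where measurability is in question.

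Almost surely, no observed failure time is a jump time of any $X_i$. Replacing $X(t)$ by $X(t-)$ for $t>0$ therefore changes neither (2) nor any statement about almost every $t$, and we do so. Put
$$
s(t,\eta)=P[R(t)r(X(t),\eta)].
$$
Let $r_0(t)$, $Z_0(t)$ and $s_0(t)$ be the values of $r$, $Z$ and $s$ at $x=X(t)$ and $\eta=\eta_0(t)$. Define the functions of $t$
$$
\bar Z=P[Rr_0Z_0]/s_0,\qquad V=P[Rr_0(Z_0-\bar Z)(Z_0-\bar Z)^T].
$$

By (C2), $M(t)=N(t)-\int_0^tRr_0\,d\Lambda_0$ is a martingale with predictable variation $\int_0^tRr_0\,d\Lambda_0$. In particular, for bounded measurable $f$,
$$
P[\Delta f(Y,X(Y))]=\int_0^\tau P[R(t)r_0(t)f(t,X(t))]\,d\Lambda_0(t). \tag{A.1}
$$
By (C3), $P(Y\ge\tau\mid\overline X)\ge\delta_0e^{-K\Lambda_0(\tau)}$, so $s$ is bounded away from zero. The same bound and the support condition in (C1) show that, if $f\ge0$ is continuous in $x$ and (A.1) vanishes, then
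$$
f(t,X(t))=0\ \text{ almost surely}\quad\text{and}\quad f(t,0)=0,\qquad\text{for almost every }t. \tag{A.2}
$$

**(T1) Strong law** (Ranga Rao, 1963). Let $W_i$ be independent, identically distributed, uniformly bounded processes on $[0,\tau]$ that are right-continuous with left limits. Then $\|(P_n-P)W\|\to0$ almost surely. By time reversal, the same holds for left-continuous processes with right limits.

**(T2) Martingale central limit theorem.** Let $g_i(t)=g(t,X_i(t))$, with $g$ bounded, measurable and vector-valued. Let $g_{ni}$ be bounded predictable processes with $\max_i\|g_{ni}-g_i\|\to0$ in probability. Then
$$
n^{-1/2}\sum_i\int_0^tg_{ni}\,dM_i=n^{-1/2}\sum_i\int_0^tg_i\,dM_i+o_P(1)
$$
uniformly in $t$, and both sides converge weakly in the supremum norm to a continuous centered Gaussian process. The first assertion follows from Lenglart's inequality. The second follows from Rebolledo's theorem, since the sum on the right has jumps of order $n^{-1/2}$ and its predictable covariation converges by the law of large numbers. See Andersen and Gill (1982, Appendix I).

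Appendix A.4 deduces from (T1) that, almost surely,
$$
\sup_{t,\theta,u}|s_n(t,\theta,u)-s(t,\theta,u)|\to0,\qquad
\sup_{t,\theta,\Lambda}\big|(P_n-P)[I(Y\le t)f(O,\theta,\Lambda(Y))]\big|\to0. \tag{A.3}
$$
Here $\Lambda$ ranges over all nonnegative nondecreasing functions. The function $f(O,\theta,u)$ is any bounded measurable function that is Lipschitz in $(\theta,e^{-u})$, uniformly in $O$. By (1), this Lipschitz property holds for $r$ and $s$, and for their logarithms and reciprocals.

### A.1. Proof of Lemma 1

Let $S_0=e^{-\Lambda_0}$. By (1), the hypothesis of either part of (C6) says that
$$
S_0(t)f_1(X(t))+\{1-S_0(t)\}f_2(X(t))=0\quad\text{almost surely, for almost every }t.
$$
In part (a), $f_1(x)=e^{-\beta^Tx}-e^{-\beta_0^Tx}$ and $f_2(x)=e^{-\gamma^Tx}-e^{-\gamma_0^Tx}$. In part (b), with $a=(a_1,a_2)$, we have $f_1(x)=e^{-\beta_0^Tx}a_1^Tx$ and $f_2(x)=e^{-\gamma_0^Tx}a_2^Tx$.

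By (C5), we can let $t\downarrow0$ along a sequence of such times. This gives $f_1(X(0))=0$ almost surely, so $\beta=\beta_0$ in (a) and $a_1=0$ in (b). Thus $f_1\equiv0$. Dividing by $1-S_0(t)>0$ and letting $t\downarrow0$ again gives $f_2(X(0))=0$ almost surely. Hence $\gamma=\gamma_0$ in (a) and $a_2=0$ in (b). ∎

### A.2. Proof of Theorem 1

Fix an outcome at which the strong laws used below hold.

*Step 1. Both terms of (3) are nearly maximal.* For a path $\eta$, put $\rho(\eta)=r(X(Y),\eta(Y))/s(Y,\eta(Y))$. By (A.1),
$$
P[\Delta\rho(\eta)/\rho(\eta_0)]=\int_0^\tau s_0\,d\Lambda_0=P\Delta .
$$
Consequently,
$$
D(\eta):=P\Big[\Delta\log\frac{\rho(\eta_0)}{\rho(\eta)}\Big]=P\Big[\Delta\,\psi\Big(\frac{\rho(\eta)}{\rho(\eta_0)}\Big)\Big]\ge0 .
$$

Following Murphy (1994), we compare the NPMLE with a step function built from the truth. Let $\bar\Lambda(t)=P_n[\Delta I(Y\le t)/s_0(Y)]$. It tends uniformly to $\Lambda_0$, by (T1) and (A.1). Its rescaled jumps $s_n(t,\theta_0,\bar\Lambda(t))/s_0(t)$ then tend uniformly to $1$. Writing $\hat w$ for the rescaled jumps of the NPMLE, we obtain from (3) and (A.3)
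$$
0\le Q_n(\hat\eta)-Q_n(\theta_0,\bar\Lambda)=-D(\hat\eta)-P_n[\Delta\psi(\hat w(Y))]+o(1).
$$
For each $\epsilon>0$ there is a constant $C_\epsilon$ with $|w-1|\le\epsilon+C_\epsilon\psi(w)$ for all $w>0$. Therefore
$$
D(\hat\eta)\to0,\qquad P_n\big[\Delta|\hat w(Y)-1|\big]\to0. \tag{A.4}
$$

*Step 2. Identification of the limit.* By (A.4), (A.3) and (A.1), uniformly in $t$,
$$
\hat\Lambda(t)=P_n\Big[\frac{\Delta I(Y\le t)\hat w(Y)}{s_n(Y,\hat\eta(Y))}\Big]=\int_0^t\frac{s_0(v)}{s(v,\hat\eta(v))}\,d\Lambda_0(v)+o(1). \tag{A.5}
$$
In particular, $\hat\Lambda(\tau)$ is bounded. By Helly's selection theorem, every subsequence has a further subsequence along which $\hat\eta$ converges pointwise to some $\eta^*=(\theta^*,\Lambda^*)$. Bounded convergence gives $D(\eta^*)=0$. By (A.2), for almost every $t$, the equality
$$
\frac{r(x,\eta^*(t))}{s(t,\eta^*(t))}=\frac{r(x,\eta_0(t))}{s_0(t)}
$$
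holds at $x=0$ and, almost surely, at $x=X(t)$.

Taking $x=0$ gives $s(t,\eta^*(t))=s_0(t)$. Bounded convergence in (A.5) then gives $\|\hat\Lambda-\Lambda_0\|\to0$ along the subsequence, so $\Lambda^*=\Lambda_0$. Taking $x=X(t)$ and using (C6a) gives $\theta^*=\theta_0$. Since the original subsequence was arbitrary, the theorem follows. ∎

### A.3. Proof of Theorem 2

Put $\hat y=(\hat\eta,\hat q)$, $y_0=(\eta_0,0)$ and $\zeta_n=\hat y-y_0$. We shall twice use the bound
$$
\Big|\int_{(0,t]}h\,dB\Big|\le2\,|h|_V\|B\| \tag{A.6}
$$
for real functions $h$ and $B$ of bounded variation, with $B$ right-continuous. It holds because the increasing and decreasing parts of $h$ are mixtures of indicators of intervals.

*Step 1. The equation for $\hat y$.* The integral in (4) equals $P_n[\Delta I(Y\ge t)\,\hat w(Y)\,(\nabla s_n/s_n)(Y,\hat\eta(Y))]$. By (A.4), Theorem 1 and (T1), $\hat q(t)$ converges almost surely, uniformly in $t$, to
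$$
P[\Delta I(Y\ge t)\{Z_0(Y)-\bar Z(Y)\}].
$$
This limit is zero by (A.1). Thus $\|\zeta_n\|\to0$ almost surely.

For $y=(\eta,q)$, define
$$
G_n(t,x,y)=\frac1{s_n(t,\eta)-q_u}\begin{pmatrix}\mathbf e\\ \nabla s_n(t,\eta)\end{pmatrix}-\begin{pmatrix}0\\ Z(x,\eta)\end{pmatrix}.
$$
Set $G_n$ and its derivatives to zero where the denominator vanishes. Almost surely, for large $n$, the denominator is bounded away from zero on the segments joining $y_0(t)$ to $\hat y(t)$. On these segments $G_n$ and its first two derivatives in $y$ are uniformly bounded. Also $\hat\theta$ is eventually interior, so (4) and (5) give
$$
\hat y(t)=\hat y(0)+P_n\int_0^tG_n(v,X(v),\hat y(v))\,dN(v)+O(n^{-1}) \tag{A.7}
$$
uniformly in $t$. The error comes from the single summand at $v=t$, because $\hat q$ is left-continuous. Since $\hat y$ has at most $n$ jumps, each of order $n^{-1}$, we also have $|\zeta_n|_V=O(1)$.

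*Step 2. Linearization.* From now on, $G_n$ and its Jacobian $\dot G_n$ in $y$ are evaluated at $(t,X(t),y_0(t))$. Both are predictable. The definition of $s_n$ gives the exact identity $P_n[Rr_0G_n]=(\mathbf e,0)$, so
$$
y_0(t)=y_0(0)+P_n\int_0^tG_nRr_0\,d\Lambda_0 .
$$
Subtract this from (A.7), apply Taylor's formula, and write $dN=dM+Rr_0\,d\Lambda_0$. With
$$
A_n=P_n[Rr_0\dot G_n],\qquad B_n(t)=\sqrt n\,P_n\int_0^t\dot G_n\,dM,
$$
the result is the pathwise equation
$$
\zeta_n(t)=\zeta_n(0)+P_n\int_0^tG_n\,dM+\int_0^tA_n\zeta_n\,d\Lambda_0+n^{-1/2}\int_0^t(dB_n)\,\zeta_n+O(\|\zeta_n\|^2+n^{-1}).
$$

Apply (T1) to $Rr_0$ multiplied by $1$, $Z_0$, $Z_0Z_0^T$ and $\nabla Z_0$. It shows that, uniformly in $t$ and over subjects,
$$
G_n\to G=\begin{pmatrix}\mathbf e/s_0\\ \bar Z-Z_0\end{pmatrix},\qquad
\dot G_n\to\begin{pmatrix}-\mathbf e\bar Z^T/s_0&\mathbf e\mathbf e^T/s_0^2\\ \nabla^2s/s_0-\bar Z\bar Z^T-\nabla Z_0&\bar Z\mathbf e^T/s_0\end{pmatrix},
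$$
where $\nabla^2s=P[Rr_0(Z_0Z_0^T+\nabla Z_0)]$. On averaging, the terms in $\nabla Z_0$ cancel, and uniformly in $t$,
$$
A_n\to A=\begin{pmatrix}-\mathbf e\bar Z^T&\mathbf e\mathbf e^T/s_0\\ V&\bar Z\mathbf e^T\end{pmatrix}.
$$

The integral against $B_n$ is handled by a familiar device (compare Gill, 1989). Let $B_n^j$ interpolate $B_n$ linearly between the points $0,\tau/j,2\tau/j,\dots,\tau$. By (A.6), for a constant $C_p$ depending only on $p$,
$$
\Big\|\int_0^\cdot(dB_n)\,\zeta_n\Big\|\le C_p\big\{|\zeta_n|_V\|B_n-B_n^j\|+j\,\|B_n\|\,\|\zeta_n\|\big\}.
$$
By (T2), $B_n$ converges weakly to a continuous process. Letting $n\to\infty$ and then $j\to\infty$ shows that the left side is $o_P(1)$.

Put $\xi_n(t)=P_n\int_0^tG\,dM$. Using (T2) to replace $G_n$ by $G$, we arrive at
$$
\zeta_n(t)=\zeta_n(0)+\xi_n(t)+\epsilon_n(t)+\int_0^tA\zeta_n\,d\Lambda_0,\qquad\|\epsilon_n\|=o_P\big(n^{-1/2}+\|\zeta_n\|\big). \tag{A.8}
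$$

*Step 3. The linear boundary value problem.* Let $\xi$ be a bounded measurable path and let $c\in\mathbb R^{2p+1}$. We claim that exactly one bounded path $\zeta=(k,m)$ and one vector $b\in\mathbb R^{4p+2}$ satisfy
$$
\zeta(t)=b+\xi(t)+\int_0^tA\zeta\,d\Lambda_0,\qquad k_u(0)=0,\quad m_\theta(0)=0,\quad m(\tau)=c. \tag{A.9}
$$
For given $b$, successive substitution yields a unique bounded solution of the integral equation. It is linear in $(b,\xi)$, and its norm is at most a constant times $|b|+\|\xi\|$. The boundary conditions are then $4p+2$ linear equations for the $4p+2$ entries of $b$. So it suffices to show that $\xi=0$ and $c=0$ force $\zeta=0$.

Call a path $k(t)=(a,\int_0^th\,d\Lambda_0)$, with $a\in\mathbb R^{2p}$ and $h$ bounded and measurable, a *direction*. Along the submodel $\eta_0+\epsilon k$, the log hazard has derivative $h+Z_0^Tk$ at $\epsilon=0$. The score of this submodel is therefore
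$$
\ell_k=\int_0^\tau(h+Z_0^Tk)\,dM .
$$

Suppose that $(k,m)$ solves (A.9) with $\xi=0$. The two block rows of $A$ say that $k$ is a direction, and that
$$
m_u=s_0(h+\bar Z^Tk),\qquad dm=(Vk+\bar Zm_u)\,d\Lambda_0. \tag{A.10}
$$
Every direction $k'=(a',\int_0^\cdot h'\,d\Lambda_0)$ has $m(0)^Tk'(0)=0$. Integrating $d(m^Tk')$ thus gives
$$
\begin{aligned}
c^Tk'(\tau)&=\int_0^\tau\big\{k^TVk'+s_0(h+\bar Z^Tk)(h'+\bar Z^Tk')\big\}\,d\Lambda_0\\
&=\int_0^\tau P\big[Rr_0(h+Z_0^Tk)(h'+Z_0^Tk')\big]\,d\Lambda_0=P[\ell_k\ell_{k'}].
\end{aligned} \tag{A.11}
$$

Now let $c=0$, take $k'=k$, and apply (A.2) to $f(t,x)=\{h(t)+Z(x,\eta_0(t))^Tk(t)\}^2$. At $x=0$ we get $h=0$ almost everywhere, so $k=(a,0)$. At $x=X(t)$, (C6b) gives $a=0$. By (A.10), $m$ is then constant, and $m(\tau)=0$. This proves the claim.

Write $\mathcal L\xi$ for the solution of (A.9) with $c=0$. By construction, $\mathcal L$ is linear and bounded in the supremum norm, and it maps continuous paths to continuous paths.

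*Step 4. Weak convergence.* By (5), $\zeta_n$ satisfies the boundary conditions in (A.9) with $c=0$. Hence (A.8) says that $\zeta_n=\mathcal L(\xi_n+\epsilon_n)$. By (T2), $\|\xi_n\|=O_P(n^{-1/2})$, so
$$
\|\zeta_n\|\le O_P(n^{-1/2})+o_P(1)\|\zeta_n\|.
$$
Thus $\|\zeta_n\|=O_P(n^{-1/2})$, and uniformly in $t$,
$$
\sqrt n\,\zeta_n=\mathcal L(\sqrt n\,\xi_n)+o_P(1).
$$
By (T2) and the continuous mapping theorem, $\sqrt n(\hat\eta-\eta_0)$ converges weakly in the supremum norm to a continuous centered Gaussian process.

The process in Theorem 2 is the image of $\sqrt n(\hat\eta-\eta_0)$ under a linear map into $l^\infty(\mathcal H)$. By (A.6), this map is bounded for the supremum norm on right-continuous paths of bounded variation. It therefore extends continuously to their uniform closure, which contains the continuous paths. The continuous mapping theorem gives the first assertion of Theorem 2.

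*Step 5. Efficiency.* Fix $c=(c_\theta,0)$. Let $(k,m)$ solve (A.9) with this $c$ and $\xi=0$, and let $(\tilde k,\tilde m)=\mathcal L\xi_n$. By the form of $A$, the terms involving $A$ in $d(m^T\tilde k)$ and in $d(\tilde m^Tk)$ both equal $(k^TV\tilde k+m_u\tilde m_u/s_0)\,d\Lambda_0$. They cancel in the difference, and (A.10) gives
$$
d(m^T\tilde k-\tilde m^Tk)=P_n\big[\{m_u/s_0+k^T(Z_0-\bar Z)\}\,dM\big]=P_n\big[(h+Z_0^Tk)\,dM\big]. \tag{A.12}
$$
By the boundary conditions, $m^T\tilde k-\tilde m^Tk$ is $0$ at time $0$ and $c^T\tilde k(\tau)$ at time $\tau$. Hence $c^T\tilde k(\tau)=P_n\ell_k$, and Step 4 yields
$$
\sqrt n\,c_\theta^T(\hat\theta-\theta_0)=\sqrt n\,P_n\ell_k+o_P(1).
$$

The tangent space is the closed span in $L^2(P)$ of the scores $\ell_{k'}$. It is unchanged if $h'$ is required to be continuous, as (C5) demands, because continuous functions are dense in $L^2(d\Lambda_0)$. The influence function $\ell_k$ belongs to this space. By (A.11), its inner product with any score $\ell_{k'}$ is $c_\theta^Ta'$, which is the derivative of $c_\theta^T\theta$ along the corresponding submodel. These two properties define the efficient influence function.

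An estimator that is asymptotically linear with the efficient influence function is regular and attains the efficiency bound (van der Vaart, 1998, Lemma 25.23). Since $c_\theta$ was arbitrary, the proof is complete. ∎

### A.4. Proof of (A.3)

Fix an integer $j$. Round $\theta$ to a finite $1/j$-net of $\mathcal B_0$, and round $e^{-u}$ up to a multiple of $1/j$. This changes $s_n$, $s$ and $f$ by $O(1/j)$ and leaves finitely many values of $\eta$. Applying (T1) to $R(t)r(X(t),\eta)$ for each of them shows that the first supremum in (A.3) has upper limit $O(1/j)$.

Since $\Lambda$ is monotone, its rounded version is constant on each of at most $j$ intervals that partition $[0,\tau]$. Up to $O(1/j)$, the second expression in (A.3) is thus a sum of at most $j$ terms $(P_n-P)[I(Y\in J)f(O,\eta)]$, with $J$ an interval and $\eta$ in a fixed finite set. These terms tend to zero uniformly in $J$, by (T1) applied to $I(Y\le t)f(O,\eta)$ and $I(Y<t)f(O,\eta)$. Letting $j\to\infty$ proves both statements. ∎
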